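\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\algrenewcommand\algorithmicrequire{\textbf{Input:}}
\algrenewcommand\algorithmicensure{\textbf{Output:}}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\newtheorem{result}{Result}

\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\sd}{\operatorname{sd}}
\newcommand{\oV}{\overline{V}}

\title{A Short Proof of the Improved Quantum Bounds for\\
Reinforcement Learning Under a Generative Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
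\maketitle

\begin{abstract}
Doriguello recently proved that $\widetilde O(H^{2.5}S\sqrt A/\varepsilon)$ quantum queries to a generative model suffice to find an $\varepsilon$-optimal policy of a Markov decision process with $S$ states, $A$ actions and horizon $H$, and proved the analogous bound for discounted processes. We give a simpler proof. The algorithm is ordinary value iteration with quantum mean estimation and maximum finding. It estimates no variances and subtracts no penalties during the iteration. Its error is controlled by a single elementary inequality for a quadratic function, which replaces both the total-variance lemma and the variance comparisons needed to apply it. One argument covers finite-horizon and discounted processes, keeps the logarithmic factors, and extends the range of $\varepsilon$ from $(0,\sqrt H]$ to $(0,H]$.
\end{abstract}

\section{Introduction}

In reinforcement learning, an agent has to act well in an environment whose dynamics it does not know. The basic model of such an environment is the Markov decision process (MDP), and the basic method for solving an MDP is value iteration~\cite{Put94}. Every step of this method averages over next states and then maximises over actions.

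A quantum computer speeds up each of these two operations quadratically. The difficulty lies in the horizon: the averages are only estimates, and their errors build up over many steps. Doriguello~\cite{Dor26} controlled this build-up by adding to the iteration several devices from sample-optimal classical algorithms.

Here we show that the plain iteration already achieves the same bounds, and that it has a much shorter analysis.

\subsection{Problem Setup}

A time-dependent MDP has a set $\cS$ of $S$ states and a set $\cA$ of $A$ actions. Playing $a$ in state $s$ at time $t$ earns $r_t(s,a)\in[0,1]$ and leads to a state drawn from $p_t(\cdot|s,a)$. In a \emph{finite-horizon} MDP the objective is the expected sum of the first $H$ rewards. In an \emph{infinite-horizon discounted} MDP it is the expectation of $\sum_{t\ge0}\gamma^tr_t(s_t,a_t)$, where $\gamma\in[0,1)$, and we write $\Gamma=(1-\gamma)^{-1}$. A policy is \emph{$\varepsilon$-optimal} if it comes within $\varepsilon$ of the best achievable objective from every initial state.

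The rewards are known. The transitions are available only through the \emph{quantum generative model}, that is, through unitaries
\[
 \cQ_{p_t}:\ |s,a\rangle|\bar0\rangle\longmapsto
 |s,a\rangle\sum_{s'\in\cS}\sqrt{p_t(s'|s,a)}\,|s'\rangle|g_{t,s,a,s'}\rangle,
\]
where the $|g_{t,s,a,s'}\rangle$ are arbitrary unit vectors. A \emph{query} is a call, possibly controlled, to some $\cQ_{p_t}$ or its inverse. As in~\cite{Dor26}, we count only queries and treat operations on known data as exact.

\subsection{Previous Works}

Classically, $\widetilde\Theta(\Gamma^3SA/\varepsilon^2)$ samples are necessary and sufficient for time-independent discounted MDPs~\cite{AMK13,SWWYY18}, and Li et al.~\cite{LWCC20} extended the upper bound to all $\varepsilon\le\Gamma$. The sharp dependence on the horizon comes from the \emph{total-variance} technique~\cite{AMK13}, which bounds the sum of the one-step variances along a trajectory and rests on a recursion of Sobel~\cite{Sob82}.

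For the same problem, Wang et al.~\cite{WSKKR21} gave quantum algorithms with $\widetilde O(\Gamma^{1.5}SA/\varepsilon)$ and $\widetilde O(\Gamma^3S\sqrt A/\varepsilon)$ queries. For finite horizons, Luo et al.~\cite{Luo25} and Ambainis et al.~\cite{ADL25} obtained $\widetilde O(H^{2.5}SA/\varepsilon)$ and $\widetilde O(H^3S\sqrt A/\varepsilon)$. In all three works, the bound with $\sqrt A$ comes from running mean estimation inside maximum finding~\cite{DH96} with a worst-case error at each step.

Doriguello~\cite{Dor26} lowered the exponent of the horizon in the $\sqrt A$ bounds from $3$ to $2.5$. His algorithm uses the mean estimator of Kothari and O'Donnell~\cite{KO23}, whose error scales with the standard deviation, inside the maximum-finding routine of van Apeldoorn et al.~\cite{vAGGdW20}. Following Sidford et al.~\cite{SWWYY18}, it also estimates each variance and subtracts a penalty that makes the error one-sided. The proof compares the estimated variance with the true variance of the iterate, and compares that with the variance of the optimal value function. It then unrolls the error recursion and applies a total-variance lemma. The two comparisons leave lower-order terms, which are absorbed by assuming $\varepsilon\le\sqrt H$. We know of no other proof of these bounds.

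The closest precedent for our argument is classical. In their analysis of online regret, Lee and Oh~\cite{LO25} avoid empirical variances by splitting the estimation error into a variance term and a constant term, and by carrying a quadratic function of the optimal value through a backward induction. We adopt the idea of a quadratic correction. We evaluate it at the computed value, and use it on both sides.

\subsection{Our Results}

We reprove the main results of~\cite{Dor26}, which are stated there for $\varepsilon\le\sqrt H$ and $\varepsilon\le\sqrt\Gamma$.

\begin{result}[Theorem~\ref{thm:finite}]\label{res:finite}
For every $\varepsilon\in(0,H]$, an $\varepsilon$-optimal policy of a time-dependent finite-horizon MDP can be found with high probability using $\widetilde O(H^{2.5}S\sqrt A/\varepsilon)$ queries.
\end{result}

\begin{result}[Theorem~\ref{thm:infinite} and Corollary~\ref{cor:stationary}]
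For every $\varepsilon\in(0,\Gamma]$, an $\varepsilon$-optimal policy of a time-dependent discounted MDP can be found with high probability using $\widetilde O(\Gamma^{2.5}S\sqrt A/\varepsilon)$ queries. If the MDP is time-independent, the policy can be taken stationary.
\end{result}

The formal statements retain the one-sided value estimates at all time steps and the logarithmic factors of~\cite{Dor26}. Beyond textbook material, we rely only on the two general-purpose quantum subroutines that~\cite{Dor26} also takes as given, neither of which concerns MDPs. Table~\ref{tab:compare} compares the two proofs.

\begin{table}[t]
\centering\small
\caption{Ingredients of the original proof and of the present one.}
\label{tab:compare}
\medskip
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|l|l|l|}
\hline
 & Doriguello~\cite{Dor26} & This paper\\\hline\hline
Cited subroutines & Facts~\ref{fact:mean} and~\ref{fact:max} & Facts~\ref{fact:mean} and~\ref{fact:max}\\\hline
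Estimated for each action & mean and variance & mean\\\hline
Maximised over actions & estimate minus a variance penalty & clipped estimate\\\hline
Variance comparisons & two & none\\\hline
Accumulation of error & unrolling and total-variance lemma & one-step inequality\\\hline
Discounted MDPs & second induction & truncation\\\hline
Range of $\varepsilon$ & $(0,\sqrt H]$ and $(0,\sqrt\Gamma]$ & $(0,H]$ and $(0,\Gamma]$\\\hline
\end{tabular}
\end{table}

\subsection{Review of Techniques}

Consider the undiscounted case. Run value iteration, estimating each average to within $\theta\sigma$, where $\sigma$ is the standard deviation of the quantity being averaged. The algorithm never learns $\sigma$. To a value $x$ computed at time $h$ we attach the \emph{error bar}
\[
 w_h(x)=\lambda\big(3H(H-h)-x^2\big),\qquad \lambda=\frac{\varepsilon}{6H^2},
\]
which depends only on $h$ and $x$, and is at most $\varepsilon/2$.

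The bar at time $h$ has to cover the average of the bars at time $h+1$, plus the new estimation error. There are two sources of room. Averaging the concave term $-\lambda x^2$ frees exactly $\lambda\sigma^2$. Moving back one time step frees $3\lambda H$, of which adding the reward uses at most $2\lambda H$. This leaves $\lambda(H+\sigma^2)\ge2\lambda\sqrt H\,\sigma$. If $\theta=\lambda\sqrt H$, then half of this amount covers the estimation error, and the other half covers the effect of that error on the bar itself (Lemma~\ref{lem:bar}).

Hence the lower and upper ends of the bars satisfy Bellman inequalities in opposite directions, and so they enclose both the value of the computed policy and the optimal value. There are $HS$ maximisations, each using about $\sqrt A$ estimates of cost $1/\theta=6H^{1.5}/\varepsilon$.

\section{Preliminaries}

We write $[n]=\{0,\dots,n-1\}$, and $\sd(Y)$ for the standard deviation of a random variable $Y$. Inequalities between functions on $\cS$ are pointwise, and numbers are identified with constant functions. Inside $O(\cdot)$, logarithms are understood to be at least $1$.

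\subsection{Quantum Computation}

\emph{Sampling access} to a distribution $p$ on $\cS$ means access to a unitary $|\bar0\rangle\mapsto\sum_s\sqrt{p(s)}|s\rangle|g_s\rangle$ and its inverse, where the $|g_s\rangle$ are unit vectors. We state the two subroutines with their success probabilities amplified by repetition.

\begin{fact}[Mean estimation {\cite[Theorem~1.1]{KO23}}]\label{fact:mean}
Let $\theta,\eta\in(0,1)$, let $u:\cS\to\mathbb R$ be known, and let $Y=u(s)$ with $s\sim p$. There is a quantum algorithm that uses sampling access to $p$ at most $O(\theta^{-1}\log(1/\eta))$ times and, with probability at least $1-\eta$, outputs a number within $\theta\sd(Y)$ of $\E Y$.
\end{fact}

\begin{fact}[Maximum finding {\cite[Theorem~49]{vAGGdW20}}]\label{fact:max}
Let $N\ge1$ and $\delta\in(0,1)$. Let $W$ be a unitary such that measuring a designated register of $W|\bar0\rangle$ gives a random element $Z$ of a finite totally ordered set, and suppose that $\Pr[Z\ge z]\ge1/N$. There is a quantum algorithm that is not given $z$, makes at most $O(\sqrt N\log(1/\delta))$ black-box calls to $W$ and $W^\dagger$, and, with probability at least $1-\delta$, outputs an element of the support of $Z$ that is at least $z$.
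\end{fact}

We need Fact~\ref{fact:max} for estimates that occasionally fail. The reduction is not new. It is the hybrid argument used by Chen and de Wolf~\cite{CdW23} and in~\cite{Dor26}, applied here to a single state.

\begin{lemma}[Maximum of estimates]\label{lem:max}
Let $(I_a)_{a\in\cA}$ be unknown compact intervals. Suppose that, for any $\eta\in(0,1)$, we can implement with $O(n\log(1/\eta))$ queries a unitary $|a\rangle|\bar0\rangle\mapsto|a\rangle|\Phi_a\rangle$ such that measuring $|\Phi_a\rangle$ gives a number $x\in I_a$ with probability at least $1-\eta$. Then, for any $\delta\in(0,1)$, $O(n\sqrt A\log(A/\delta)\log(1/\delta))$ queries suffice to find, with probability at least $1-\delta$, a pair $(x,a)$ such that
\[
 x\in I_a\qquad\text{and}\qquad x\ge\min I_b\quad\text{for all } b\in\cA .
\]
\end{lemma}

\begin{proof}
Let $K=O(\sqrt A\log(1/\delta))$ be the bound on the number of calls in Fact~\ref{fact:max} for $N=2A$ and failure probability $\delta/2$. Put $\eta=\delta^2/(8K^2)$. Let $W$ prepare the uniform superposition over $\cA$ and then apply the given unitary. We run Fact~\ref{fact:max} on $W$, ordering the outcomes $(x,a)$ lexicographically. This takes $O(Kn\log(1/\eta))$ queries, as claimed.

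Let $|\psi\rangle=W|\bar0\rangle$, and let $|\psi'\rangle$ be its normalised projection onto the outcomes with $x\in I_a$. Then $\langle\psi|\psi'\rangle\ge\sqrt{1-\eta}\ge1-\eta$. Let $W'$ be $W$ followed by the plane rotation that takes $|\psi\rangle$ to $|\psi'\rangle$, so that
\[
 \|W-W'\|=\big\||\psi\rangle-|\psi'\rangle\big\|\le\sqrt{2\eta}=\frac{\delta}{2K}.
\]
Every outcome of $|\psi'\rangle$ has $x\in I_a$. The action $b$ with the largest $\min I_b$ appears with probability at least $(1-\eta)/A\ge1/N$, and then $x\ge\min I_b$. So Fact~\ref{fact:max}, run on $W'$, would return a suitable pair with probability at least $1-\delta/2$. Replacing the $K$ calls one at a time changes the final state, and hence this probability, by at most $K\|W-W'\|\le\delta/2$.
\end{proof}

\subsection{Background on Markov Decision Processes}

To treat both kinds of MDP together, we allow a finite horizon $H\ge1$ to come with a discount $\gamma\in[0,1]$. The usual finite-horizon MDP has $\gamma=1$. A deterministic policy $\pi=(\pi_h)_h$ is a sequence of decision rules $\pi_h:\cS\to\cA$, and randomised policies do no better~\cite{Put94}. The value functions are
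\[
 V_h^{\pi,H}(s)=\E\bigg[\sum_{k=h}^{H-1}\gamma^{k-h}r_k(s_k,\pi_k(s_k))\ \bigg|\ s_h=s\bigg],
 \qquad V_h^{*,H}=\sup_\pi V_h^{\pi,H}.
\]
For $\gamma<1$, the same formulas with $H=\infty$ define $V_h^{\pi,\gamma}$ and $V_h^{*,\gamma}$. For an action $a$ and a decision rule $d$, the Bellman operators are
\[
 (\cL_h^au)(s)=r_h(s,a)+\gamma\sum_{s'\in\cS}p_h(s'|s,a)u(s'),\qquad
 (\cL_h^du)(s)=(\cL_h^{d(s)}u)(s),
\]
and $\cL_hu=\max_a\cL_h^au$. All of them preserve pointwise order. The value functions vanish at $h=H$ and satisfy
\begin{equation}\label{eq:bellman}
 V_h^{\pi,H}=\cL_h^{\pi_h}V_{h+1}^{\pi,H},\qquad V_h^{*,H}=\cL_hV_{h+1}^{*,H}.
\end{equation}
The reward collected from time $h$ onwards is at most $B_h$, where
\[
 B_H=0,\qquad B_h=1+\gamma B_{h+1}.
\]
Note that $B_h\le B_0\le H$, and that $B_0\le\Gamma$ if $\gamma<1$.

The next lemma is the only place where we reason about variance.

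\begin{lemma}[Error bars]\label{lem:bar}
Let $B>0$ and $0<\lambda\le1/(2B)$, and define
\[
 w_h(x)=\lambda\,(3BB_h-x^2).
\]
Let $h\in[H]$, $r\in[0,1]$ and $x\in[0,B]$, and let $Y$ be a random variable with values in $[0,B]$. If the error $e=|x-r-\gamma\E Y|$ is at most $\lambda\sqrt B\,\sd(\gamma Y)$, then
\[
 e+\gamma\,\E\,w_{h+1}(Y)\le w_h(x).
\]
\end{lemma}

\begin{proof}
Let $\mu$ and $\sigma$ be the mean and standard deviation of $\gamma Y$. Since $\gamma\ge\gamma^2$, we have $\gamma\E Y^2\ge\mu^2+\sigma^2$. Also $x^2-\mu^2=(x+\mu)(x-\mu)\le2B(1+e)$. Therefore
\[
 w_h(x)-\gamma\,\E\,w_{h+1}(Y)
 =\lambda\big(3B-x^2+\gamma\E Y^2\big)
 \ge\lambda(B+\sigma^2)-2\lambda Be
 \ge2\lambda\sqrt B\,\sigma-e\ge e.\qedhere
\]
\end{proof}

\section{Optimal Policies for Finite-Horizon MDPs}

Taking $\gamma=1$ and $B=H$ in the following theorem gives Result~\ref{res:finite} and \cite[Theorem~1]{Dor26}.

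\begin{theorem}\label{thm:finite}
Consider a time-dependent MDP with horizon $H$ and discount $\gamma\in[0,1]$. Let $B\ge B_0$, $\varepsilon\in(0,B]$ and $\delta\in(0,1)$. Algorithm~\ref{alg:vi} makes
\[
 O\bigg(\frac{HB^{1.5}S\sqrt A}{\varepsilon}\,
 \log\Big(\frac{HSA}{\delta}\Big)\log\Big(\frac{HS}{\delta}\Big)\bigg)
\]
queries, and returns a deterministic policy $\pi$ and functions $V_0,\dots,V_H$ with $V_H=0$. With probability at least $1-\delta$, for all $h\in[H]$,
\[
 V_h^{*,H}-\varepsilon\le V_h\le V_h^{\pi,H}\le V_h^{*,H}
 \qquad\text{and}\qquad V_h\le\cL_h^{\pi_h}V_{h+1}.
\]
\end{theorem}

\begin{algorithm}[t]
\caption{Quantum value iteration}
\label{alg:vi}
\begin{algorithmic}[1]
\Require Horizon $H$, discount $\gamma$, bound $B\ge B_0$, rewards $r_h$, oracles $\cQ_{p_h}$, parameters $\varepsilon,\delta$.
\Ensure A policy $\pi$ and lower estimates $V_h$ of its value functions.
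\State $\lambda\gets\varepsilon/(6B^2)$, \ $\theta\gets\lambda\sqrt B$, \ $U_H\gets0$
\For{$h=H-1,\dots,0$ and each $s\in\cS$}
\State \parbox[t]{0.88\linewidth}{Define the estimator for action $a$: estimate $(\cL_h^aU_{h+1})(s)$ by Fact~\ref{fact:mean} with accuracy parameter $\theta$, and clip the result to $[0,B_h]$.\strut}
\State \parbox[t]{0.88\linewidth}{Let $(U_h(s),\pi_h(s))$ be the pair that Lemma~\ref{lem:max} returns for these estimators, with failure probability $\delta/(HS)$.\strut}
\EndFor
\State \Return $\pi=(\pi_h)_{h\in[H]}$ and $V_h=U_h-\lambda(3BB_h-U_h^2)$ for $0\le h\le H$
\end{algorithmic}
\end{algorithm}

\begin{proof}
\emph{One step.} Fix $h$ and $s$, and condition on all earlier steps. Because of the clipping, $0\le U_{h+1}\le B_{h+1}$. For each action $a$, let $Y_a=U_{h+1}(s')$ with $s'\sim p_h(\cdot|s,a)$, and let
\[
 I_a=\big\{x\in[0,B_h]:\ |x-r_h(s,a)-\gamma\E Y_a|\le\theta\sd(\gamma Y_a)\big\}.
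\]
The estimator for $a$ applies Fact~\ref{fact:mean} to $\gamma Y_a$, adds $r_h(s,a)$ and clips. Its target $r_h(s,a)+\gamma\E Y_a$ lies in $[0,B_h]$, so clipping cannot increase the error. Thus the output lies in $I_a$ with probability at least $1-\eta$, after $O(\theta^{-1}\log(1/\eta))$ queries.

The estimator depends on $a$ only through the known reward and the sampling access to $p_h(\cdot|s,a)$. Controlled on $|a\rangle$, this access costs one query: copy $(s,a)$ into a work register and apply $\cQ_{p_h}$ there. Deferring all measurements therefore gives the unitary required by Lemma~\ref{lem:max}, with $n=1/\theta=6B^{1.5}/\varepsilon$. Summing the cost over the $HS$ steps gives the query bound. By a union bound, with probability at least $1-\delta$ every step satisfies
\begin{equation}\label{eq:step}
 U_h(s)\in I_{\pi_h(s)}\qquad\text{and}\qquad U_h(s)\ge\min I_a\quad\text{for all }a\in\cA .
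\end{equation}

\emph{Correctness.} Assume~\eqref{eq:step} for all $h$ and $s$. Since $\varepsilon\le B$, we have $\lambda\le1/(2B)$. With $w_h$ as in Lemma~\ref{lem:bar}, the output is $V_h=U_h-w_h(U_h)$. Define also $\oV_h=U_h+w_h(U_h)$. Both functions vanish at $h=H$. At any step $(h,s)$, Lemma~\ref{lem:bar} with $r=r_h(s,a)$ and $Y=Y_a$ says precisely that
\begin{equation}\label{eq:bars}
 x-w_h(x)\le(\cL_h^aV_{h+1})(s)
 \quad\text{and}\quad
 (\cL_h^a\oV_{h+1})(s)\le x+w_h(x)
 \qquad\text{for all }x\in I_a .
\end{equation}
In the first inequality, take $a=\pi_h(s)$ and $x=U_h(s)$. This gives $V_h\le\cL_h^{\pi_h}V_{h+1}$. In the second, take any $a$ and $x=\min I_a\le U_h(s)$. The map $x\mapsto x+w_h(x)$ has derivative $1-2\lambda x\ge0$ on $[0,B]$, so this gives $\cL_h\oV_{h+1}\le\oV_h$. The Bellman operators preserve order, so backward induction with~\eqref{eq:bellman} yields
\[
 V_h\le V_h^{\pi,H}\le V_h^{*,H}\le\oV_h .
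\]
Finally, $\oV_h-V_h=2w_h(U_h)\le6\lambda B^2=\varepsilon$.
\end{proof}

\section{Optimal Policies for Infinite-Horizon Discounted MDPs}

The discounted statements, \cite[Theorem~2 and Corollary~3]{Dor26}, follow from Theorem~\ref{thm:finite} with no further analysis of estimation errors.

\begin{theorem}\label{thm:infinite}
Consider a time-dependent infinite-horizon MDP with discount $\gamma\in[0,1)$. Let $\varepsilon\in(0,\Gamma]$ and $\delta\in(0,1)$, and let $T\ge1$ be an integer. Run Algorithm~\ref{alg:vi} with $H=T$ and $B=\Gamma$, and extend $\pi$ arbitrarily to an infinite policy $\bar\pi$. With probability at least $1-\delta$, for all $t\in[T]$,
\[
 V_t^{*,\gamma}-\varepsilon-\gamma^{T-t}\Gamma\le V_t^{*,T}-\varepsilon\le V_t
 \le V_t^{\pi,T}\le V_t^{*,T}\le V_t^{*,\gamma}
\]
and $V_t\le V_t^{\bar\pi,\gamma}\le V_t^{*,\gamma}$. In particular, if $T$ is $\Gamma\lceil\ln(\Gamma/\varepsilon)\rceil$ rounded up to a positive integer, then $\bar\pi$ is $2\varepsilon$-optimal and, up to $\operatorname{poly}\log\log(\Gamma/\varepsilon)$ factors, the number of queries is
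\[
 O\bigg(\frac{\Gamma^{2.5}S\sqrt A}{\varepsilon}\,
 \log\Big(\frac{\Gamma SA}{\delta}\Big)\log\Big(\frac{\Gamma S}{\delta}\Big)
 \log\Big(\frac{\Gamma}{\varepsilon}\Big)\bigg).
\]
\end{theorem}

\begin{proof}
Rewards lie in $[0,1]$, so every policy $\rho$ satisfies
\[
 V_t^{\rho,T}\le V_t^{\rho,\gamma}\le V_t^{\rho,T}+\gamma^{T-t}\Gamma .
\]
Taking suprema over $\rho$ gives the same bounds for the optimal values. Together with Theorem~\ref{thm:finite}, this proves both chains of inequalities. For the stated $T$ we have $\gamma^T\Gamma\le\exp(-T/\Gamma)\,\Gamma\le\varepsilon$. The query bound is that of Theorem~\ref{thm:finite} with $B=\Gamma$ and $H=T=O(\Gamma\log(\Gamma/\varepsilon))$.
\end{proof}

For a time-independent MDP we drop the time index from the Bellman operators and from $V^{*,\gamma}$, and write $V^{d,\gamma}$ for the value of the stationary policy $(d,d,\dots)$. To obtain such a policy we use the monotonicity idea of Sidford et al.~\cite{SWWYY18}, as~\cite{Dor26} does, but we apply it after the algorithm has finished.

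\begin{corollary}\label{cor:stationary}
Suppose that the MDP in Theorem~\ref{thm:infinite} is time-independent. With no further queries one can compute functions $\widehat V_t$ and decision rules $d_t:\cS\to\cA$ such that, with probability at least $1-\delta$,
\[
 V^{*,\gamma}-\varepsilon-\gamma^{T-t}\Gamma\le\widehat V_t\le V^{d_t,\gamma}\le V^{*,\gamma}
 \qquad\text{for all }t\in[T].
\]
For the particular $T$ in Theorem~\ref{thm:infinite}, the policy $(d_0,d_0,\dots)$ is then $2\varepsilon$-optimal.
\end{corollary}

\begin{proof}
Let $\pi_T$ be any decision rule. Put $\widehat V_t(s)=\max_{t\le k\le T}V_k(s)$, and put $d_t(s)=\pi_k(s)$ for an index $k=k(s)$ that attains the maximum. The lower bound follows from $\widehat V_t\ge V_t$ and Theorem~\ref{thm:infinite}.

We claim that $\widehat V_t\le\cL^{d_t}\widehat V_t$. If $k<T$, then Theorem~\ref{thm:finite} and $V_{k+1}\le\widehat V_t$ give
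\[
 \widehat V_t(s)=V_k(s)\le(\cL^{\pi_k}V_{k+1})(s)\le(\cL^{d_t}\widehat V_t)(s).
\]
If $k=T$, then $\widehat V_t(s)=0\le(\cL^{d_t}\widehat V_t)(s)$, because $\widehat V_t\ge V_T=0$. This proves the claim. Iterating it gives $\widehat V_t\le(\cL^{d_t})^n\widehat V_t$ for all $n$, and the right-hand side tends to $V^{d_t,\gamma}$ since $\gamma<1$.
\end{proof}

\end{document}
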